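\documentclass[11pt,a4paper]{article}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\stto}{\xrightarrow[\delta\rightarrow 0]{\mathrm{st}}}
\newcommand{\pto}{\xrightarrow[\delta\rightarrow 0]{\prob}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A Simple Proof of the Central Limit Theorem for Realised Relative Power Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
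\maketitle

\begin{abstract}
We give a short proof of the stable functional central limit theorem of Barndorff-Nielsen, Pakkanen and Schmiegel for realised relative power variations of Brownian semistationary processes. It includes the limit theorem for ordinary power variations on which their result rests. A single tail bound for the kernel reduces the estimation error to a martingale, so that no Malliavin calculus, Breuer--Major theorem, fractional calculus or separate tightness argument is needed. The proof covers all powers $p\geq 1$ and all smoothness parameters $\nu\in(\frac12,1)$, and it uses none of the original assumptions on the structure function. We also show by counterexamples that two of the original hypotheses, on the skewness term when $p>1$ and on the remote past of the volatility, have to be amended.
\end{abstract}

\tableofcontents

\section{Introduction}

The volatility, or intermittency, of a process is seen in the size of its small increments. Sums of powers of these increments measure how much of it has accumulated, but in a unit that depends on the roughness of the process.

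The unit cancels when the sum over $[0,t]$ is divided by the sum over the whole observation period $[0,T]$. This quotient is the \emph{realised relative power variation} of \citet{BPS14}. Their main result (Theorem 4.6) is a stable functional central limit theorem for it in the class of \emph{Brownian semistationary} ($\mathcal{BSS}$) processes. They deduce it in a few lines from the corresponding theorem for ordinary power variations \citep[Theorem 4]{BCP11}, which carries all of the difficulty.

The established proof of the latter theorem \citep[see also][]{CHPP13} begins with a central limit theorem of \citet{BM83} type for Gaussian triangular arrays. This is obtained by Wiener chaos methods and completed by a proof of tightness. The volatility is then brought in by blocking, and the blocking error is controlled by the fractional calculus of \citet{CNP14}. \citet{Chong20} has developed a martingale approach for stochastic PDEs, which also applies to moving averages and admits semimartingale volatility. It involves a long chain of approximations, uses analysis on Wiener space for tightness, and is carried out for test functions of class $C^4$. For processes controlled by fractional Brownian motion, \citet{LW23} treat the random weights by discrete rough path methods. For unweighted sums over a fixed Gaussian sequence, \citet{MPZ26} have recently proved tightness by splitting off a one-step martingale part.

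In this paper, we show that the oldest form of martingale approximation, due to \citet{Gordin69}, is enough. The part of a normalised increment that comes from noise more than $i$ steps old has size $i^{-\gamma}$, with $\gamma>\frac12$. Since $|x|^p$ is even, its effect on the predicted $p$-th power has size $i^{-2\gamma}$, which is summable. Hence each centred power is a martingale difference plus a telescoping term, and summation by parts removes the telescoping term in spite of the random volatility. The only central limit theorem that we quote is the classical one for stationary ergodic martingale differences.

The individual devices are not new. Expanding the conditional expectation of a function of a moving average is the method of \citet{HH97}, and martingale approximation was combined with summation by parts by \citet{Hansen92}. Freezing the volatility over several scales appears in \citet{BCP11}, and stability is derived from joint convergence with the driving noise in \citet{CNW06}. The final passage to the quotient is that of \citet[Lemma 4.7]{BPS14}. Our contribution is to observe that Gordin's condition holds, uniformly in the sampling lag, throughout the range of the theorem, and that it replaces the Gaussian limit theory, the tightness proof and the fractional calculus at once.

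As printed, the theorem is false in two respects. For $p>1$ its negligibility condition on the skewness term omits a cross term, and its integrability condition on the past of the volatility omits the time $t=0$. We prove the full conclusion with these two omissions repaired; Remark \ref{rem:compare} gives the exact comparison.

Section \ref{sec:bss} describes the model and the assumptions. The theorem is stated in Section \ref{sec:clt} and proved in Section \ref{sec:proof}, and Section \ref{sec:conclusion} contains closing comments. The appendices, which the proof does not use, give a criterion for the negligibility of the cross term (Appendix \ref{app:drift}) and the counterexamples (Appendix \ref{app:counter}).

\section{Brownian semistationary processes and relative power variations}\label{sec:bss}

\subsection{Probabilistic setup}

Let $B$ be a two-sided Brownian motion with respect to the filtration of a complete filtered probability space $(\Omega,\mathcal{F},\{\mathcal{F}_t\}_{t\in\R},\prob)$, and let $\sigma$ be adapted and c\`agl\`ad. Take $g\in L^2((0,\infty))$ and set $g=0$ on $(-\infty,0]$. Following \citet{BS09}, we consider
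\begin{equation*}
Y_t=X_t+A_t,\qquad X_t=\int_{-\infty}^t g(t-s)\sigma_s\,\ud B_s,\qquad t\geq 0,
\end{equation*}
where $\int_{-\infty}^t g(t-s)^2\sigma_s^2\,\ud s<\infty$ a.s.\ for each $t\geq 0$. The process $A$ is called the skewness term. The second-order structure function is
\begin{equation*}
R(\delta)=\int_0^\infty\big(g(s)-g(s-\delta)\big)^2\,\ud s .
\end{equation*}

We fix $p\geq 1$ and $T>0$. For a lag $\delta>0$, write $n=\lfloor T/\delta\rfloor$ and $\Delta_jY=Y_{j\delta}-Y_{(j-1)\delta}$, and put
\begin{equation*}
[Y_\delta]^{(p)}_t=\sum_{j=1}^{\lfloor t/\delta\rfloor}|\Delta_jY|^p,\qquad \sigma^{p+}_t=\int_0^t|\sigma_s|^p\,\ud s .
\end{equation*}
The relative versions of these quantities are, with $0/0=0$,
\begin{equation*}
\widetilde{[Y_\delta]}^{(p)}_{t,T}=\frac{[Y_\delta]^{(p)}_t}{[Y_\delta]^{(p)}_T},\qquad
\widetilde\sigma^{p+}_{t,T}=\frac{\sigma^{p+}_t}{\sigma^{p+}_T},\qquad 0\leq t\leq T.
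\end{equation*}
We denote the norm of $L^q(\Omega)$ by $\|\cdot\|_q$ and that of $L^2((0,\infty))$ by $\|\cdot\|$.

\subsection{Assumptions}

\begin{assumption}\label{ass:X}
The kernel $g$ is differentiable on $(0,\infty)$, and the following hold for some $\nu\in(\frac12,1)$ and $\gamma>\frac12$.
\begin{enumerate}[label=(\roman*),ref=\roman*,leftmargin=*]
\item\label{a:rv} The functions $t^{1-\nu}g(t)$ and $t^{2-\nu}g'(t)$ are slowly varying at zero.
\item\label{a:mono} $g'\in L^2((\varepsilon,\infty))$ for all $\varepsilon>0$, and $|g'|$ is non-increasing on $(b,\infty)$ for some $b\geq1$.
\item\label{a:past} $\int_1^\infty g'(s)^2\sigma_{-s}^2\,\ud s<\infty$ a.s.
\item\label{a:holder} For each $q\geq1$ there is $C_q$ with $\|\sigma_t-\sigma_s\|_q\leq C_q|t-s|^\gamma$ for $s,t\in[0,T]$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:A}
The skewness term satisfies
\begin{equation}\label{eq:A1}
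\frac{\sqrt\delta}{R(\delta)^{p/2}}[A_\delta]^{(p)}_T\pto 0
\end{equation}
and, if $p>1$, also
\begin{equation}\label{eq:A2}
\frac{\sqrt\delta}{R(\delta)^{p/2}}\sum_{j=1}^n|\Delta_jX|^{p-1}|\Delta_jA|\pto 0 .
\end{equation}
\end{assumption}

\begin{remark}\label{rem:compare}
These hypotheses differ from those of \citet[Theorem 4.6]{BPS14} as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The three conditions on $R$ and $R''$ in their Assumption 2.3 are dropped.
\item They assume \eqref{eq:A1} without \eqref{eq:A2}. Example \ref{ex:cross} shows that this is insufficient for every $p>1$. Given \eqref{eq:A1}, condition \eqref{eq:A2} is automatic when $A$ has finite variation. It is also automatic for the gamma-kernel skewness term of their Example 2.2, in the whole parameter range that they allow; see Appendix \ref{app:drift}.
\item They write `non-decreasing' in \eqref{a:mono}, a misprint for the condition in \citet{BCP11}. Read literally, it forces $g'$ to vanish eventually, and then \eqref{a:mono} and \eqref{a:past} hold.
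\item They assume $\int_1^\infty g'(s)^2\sigma_{t-s}^2\,\ud s<\infty$ for all $t>0$, whereas \eqref{a:past} is this condition at $t=0$. There is no difference for the gamma kernel $g(t)=ct^{\nu-1}e^{-\lambda t}$, or when $\sup_t\E\{\sigma_t^2\}<\infty$. In general the point $t=0$ cannot be left out, by Example \ref{ex:past}.
\end{enumerate}
\end{remark}

\section{Central limit theorem for realised relative power variations}\label{sec:clt}

\subsection{Stable convergence}

Let $D([0,T])$ be the Skorohod space. Its usual metric is dominated by the uniform distance, and convergence to a continuous limit is uniform. We write $S^\delta\xrightarrow{\mathrm{st}}S$, for $S$ defined on an extension of the probability space, if
\begin{equation}\label{eq:stable}
\E\{F(S^\delta)V\}\rightarrow\E\{F(S)V\}
\end{equation}
for all bounded continuous $F$ and all bounded $\mathcal{F}$-measurable $V$. It suffices to test bounded Lipschitz functions $F$. Stable convergence holds jointly with any sequence that converges in probability, and it is preserved by maps that are a.s.\ continuous at the limit \citep{AE78,PV10}.

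We shall use the martingale invariance principle in the following form. It is Theorem 7.1.4 of \citet{EK86}, or Theorem 2.1 of \citet{Whitt07}, with the quadratic covariations identified by the ergodic theorem.

\begin{theorem}\label{thm:donsker}
Let $(\zeta_j)$ be a stationary ergodic sequence of square integrable martingale differences in $\R^d$. As $\delta\to0$, the process $\sqrt\delta\sum_{j=1}^{\lfloor t/\delta\rfloor}\zeta_j$, $t\geq0$, converges in law in the Skorohod topology to a Brownian motion with covariance matrix $\E\{\zeta_1\zeta_1^\top\}$.
\end{theorem}

\subsection{Stable functional central limit theorem}

Let $Z\sim N(0,1)$, $m_p=\E\{|Z|^p\}$ and $f(x)=|x|^p-m_p$. Write $f=\sum_{l\geq2}a_lH_l$ for the expansion of $f$ in monic Hermite polynomials. The asymptotic variance is
\begin{equation*}
\lambda_p(\nu)=\sum_{l=2}^\infty l!\,a_l^2\bigg(1+2\sum_{i=1}^\infty\rho_\nu(i)^l\bigg),
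\end{equation*}
where $\rho_\nu(i)=\frac12\big((i+1)^{2\nu-1}-2i^{2\nu-1}+(i-1)^{2\nu-1}\big)$.

\begin{theorem}\label{thm:main}
Let $p\geq1$, and let Assumptions \ref{ass:X} and \ref{ass:A} hold. Then
\begin{equation}\label{eq:abs}
\delta^{-1/2}\bigg(\frac{\delta}{R(\delta)^{p/2}}[Y_\delta]^{(p)}_t-m_p\sigma^{p+}_t\bigg)\stto\sqrt{\lambda_p(\nu)}\int_0^t|\sigma_s|^p\,\ud W_s
\end{equation}
in $D([0,T])$, where $W$ is a standard Brownian motion independent of $\mathcal{F}$. If $\sigma^{p+}_T>0$ a.s., then also
\begin{equation}\label{eq:rel}
\delta^{-1/2}\Big(\widetilde{[Y_\delta]}^{(p)}_{t,T}-\widetilde\sigma^{p+}_{t,T}\Big)\stto
\frac{\sqrt{\lambda_p(\nu)}}{m_p\sigma^{p+}_T}\bigg(\int_0^t|\sigma_s|^p\,\ud W_s-\widetilde\sigma^{p+}_{t,T}\int_0^T|\sigma_s|^p\,\ud W_s\bigg)
\end{equation}
in $D([0,T])$.
\end{theorem}

\section{Martingale approximation of power variations}\label{sec:proof}

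Lowering $\gamma$ preserves Assumption \ref{ass:X}, so we may suppose that
\begin{equation}\label{eq:gamma}
\tfrac12<\gamma<\tfrac32-\nu<1 .
\end{equation}
Throughout, $\delta$ is sufficiently small, and constants $C$ and $c$ do not depend on $\delta$ or on running indices. We often use the elementary inequality
\begin{equation}\label{eq:power}
\big||x+y|^p-|x|^p\big|\leq C\big(|x|^{p-1}|y|+|y|^p\big),\qquad x,y\in\R .
\end{equation}

It is convenient to measure time in units of $\delta$. The process $\beta_u=\delta^{-1/2}B_{\delta u}$ is a Brownian motion for the filtration $\mathcal{G}_u=\mathcal{F}_{\delta u}$, and the normalised increments of $X$ are
\begin{equation*}
x_j=\frac{\Delta_jX}{\sqrt{R(\delta)}}=\int_{-\infty}^jk_\delta(j-u)\sigma_{\delta u}\,\ud\beta_u,\qquad
k_\delta(u)=\sqrt{\frac{\delta}{R(\delta)}}\big(g(\delta u)-g(\delta u-\delta)\big).
\end{equation*}
Note that $\|k_\delta\|=1$. For any $\kappa\in L^2((0,\infty))$ we define the stationary Gaussian sequence
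\begin{equation*}
\xi_j(\kappa)=\int_{-\infty}^j\kappa(j-u)\,\ud\beta_u,\qquad j\in\Z .
\end{equation*}

\subsection{The tail of the kernel}

We need two standard facts about a measurable function $\ell$ that is positive near zero and regularly varying there with index $\alpha$ \citep[Theorem 1.5.6 and Proposition 1.5.8]{BGT}. Potter's bound says that for each $\varepsilon>0$ there is $s_0>0$ with
\begin{equation*}
\ell(t)/\ell(s)\leq2\max\{(t/s)^{\alpha+\varepsilon},(t/s)^{\alpha-\varepsilon}\},\qquad 0<s,t\leq s_0 .
\end{equation*}
Karamata's theorem says that $\int_s^{s_0}\ell\sim s\ell(s)/|\alpha+1|$ as $s\to0$ if $\alpha<-1$.

\begin{lemma}\label{lem:kernel}
We have $R(\delta)\sim c\,\delta g(\delta)^2$ with $c>0$, whence $\delta^2/R(\delta)\leq C\delta^{2\gamma}$, and
\begin{equation}\label{eq:tail}
\int_u^\infty k_\delta(v)^2\,\ud v\leq Cu^{-2\gamma},\qquad 0<u\leq T/\delta .
\end{equation}
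Moreover, $\|k_\delta-k\|\to0$ for a function $k$ with $\int_0^\infty k(u)k(u+i)\,\ud u=\rho_\nu(i)$, $i\geq1$.
\end{lemma}

\begin{proof}
The derivative $g'$ is locally integrable, so $g$ is locally absolutely continuous. Near zero neither $g$ nor $g'$ vanishes, so each has constant sign there by the intermediate value property. Put $Q(s)=\int_s^\infty g'(t)^2\,\ud t$. Karamata's theorem gives
\begin{equation*}
|g(s)|\sim\frac{s|g'(s)|}{1-\nu},\qquad Q(s)\sim\frac{sg'(s)^2}{3-2\nu},\qquad s\to0 .
\end{equation*}
Thus $\delta Q(\delta)\leq Cg(\delta)^2$, and $Q$ is regularly varying with index $2\nu-3<-2\gamma$.

Let $h_\delta(u)=\big(g(\delta u)-g(\delta u-\delta)\big)/g(\delta)$. For $2\leq u\leq T/\delta$, the Cauchy--Schwarz inequality and Fubini's theorem yield
\begin{equation}\label{eq:htail}
\int_u^\infty h_\delta(v)^2\,\ud v\leq\frac{\delta\,Q(\delta(u-1))}{g(\delta)^2}\leq C\,\frac{Q(\delta(u-1))}{Q(\delta)}\leq Cu^{-2\gamma}.
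\end{equation}
The last step is Potter's bound. It extends to $s_0<\delta(u-1)\leq T$, with a larger constant, because $Q$ is non-increasing.

Next, $g(\delta u)/g(\delta)\to u^{\nu-1}$ for $u>0$. On a bounded interval Potter's bound supplies the majorant $Cu^{\nu-1-\varepsilon}$, which is square integrable for small $\varepsilon$. Dominated convergence and \eqref{eq:htail} show that $\|h_\delta-h\|\to0$, where $h(u)=u^{\nu-1}-(u-1)_+^{\nu-1}$ is the kernel of \citet{MVN68}. Since $R(\delta)=\delta g(\delta)^2\|h_\delta\|^2$ and $k_\delta=\pm h_\delta/\|h_\delta\|$ with a fixed sign, we obtain the asymptotics of $R$, the bound \eqref{eq:tail} (which is trivial for $u<2$), and convergence to $k=\pm h/\|h\|$. Finally, a change of variables gives
\begin{equation*}
\int_\R\big((t-u)_+^{\nu-1}-(s-u)_+^{\nu-1}\big)^2\,\ud u=\|h\|^2|t-s|^{2\nu-1},
\end{equation*}
and polarisation gives the formula for $\rho_\nu$.
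\end{proof}

To have the tail bound for all $u$, we cut $k_\delta$ off at $T/\delta$ and renormalise:
\begin{equation*}
\kappa_\delta=k_\delta\mathbf{1}_{(0,T/\delta]}\big/\big\|k_\delta\mathbf{1}_{(0,T/\delta]}\big\| .
\end{equation*}
By \eqref{eq:tail}, $\|\kappa_\delta-k_\delta\|\leq C\delta^\gamma$. Hence $\|\kappa_\delta-k\|\to0$, and for a suitable constant $C_0$ both $\kappa_\delta$ and $k$ belong to
\begin{equation*}
\mathcal{K}=\bigg\{\kappa:\ \|\kappa\|=1,\ \int_u^\infty\kappa(v)^2\,\ud v\leq C_0u^{-2\gamma}\textrm{ for all }u>0\bigg\}.
\end{equation*}

\subsection{Freezing the volatility}

We first localise. Given $K>0$, multiply $\sigma_s$ by the indicator of
\begin{itemize}
\item $\big\{\int_{-\infty}^sg'(-r)^2\sigma_r^2\,\ud r\leq K\big\}$ if $s\leq-b$,
\item $\{|\sigma_s|\leq K\}$ if $-b<s<0$,
\item $\{|\sigma_0|\leq K\}$ if $s\geq0$.
\end{itemize}
The new process is predictable and satisfies Assumption \ref{ass:X}\,\eqref{a:holder}. It coincides with $\sigma$ on an event whose probability tends to one as $K\to\infty$, and on that event the stochastic integrals coincide too. In proving \eqref{eq:abs} for $X$ we may therefore assume that
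\begin{equation}\label{eq:local}
\int_b^\infty g'(s)^2\sigma_{-s}^2\,\ud s\leq K,\qquad\sup_{-b<s\leq0}|\sigma_s|\leq K,
\end{equation}
and we do so in the lemmas below. Every moment of $\sigma_t$ is then bounded on $[0,T]$. By \eqref{eq:power} and H\"older's inequality, the weight $w_t=|\sigma_t|^p$ satisfies
\begin{equation}\label{eq:w}
\|w_t\|_q\leq C_q,\qquad\|w_t-w_s\|_q\leq C_q|t-s|^\gamma,\qquad s,t\in[0,T],\ q\geq1 .
\end{equation}

\begin{lemma}\label{lem:freeze}
For $q\geq2$ and $1\leq j\leq n$,
\begin{equation*}
\|x_j-\sigma_{(j-1)\delta}\,\xi_j(\kappa_\delta)\|_q\leq C_q\,j^{-\gamma}\log(1/\delta).
\end{equation*}
\end{lemma}

\begin{proof}
Since $\|\kappa_\delta-k_\delta\|\leq C\delta^\gamma\leq Cj^{-\gamma}$, we may replace $\kappa_\delta$ with $k_\delta$. For predictable $H$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:bdg}
\bigg\|\int H_u\,\ud\beta_u\bigg\|_q^2\leq C\bigg\|\int H_u^2\,\ud u\bigg\|_{q/2}\leq C\int\|H_u\|_q^2\,\ud u .
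\end{equation}

Consider first the integrals over $(-\infty,0]$. For $s>b$ we have $|g(j\delta+s)-g(j\delta-\delta+s)|\leq\delta|g'(s)|$. By \eqref{eq:local} and Lemma \ref{lem:kernel},
\begin{equation*}
\int_{-\infty}^0k_\delta(j-u)^2\sigma_{\delta u}^2\,\ud u\leq K^2\int_j^\infty k_\delta(v)^2\,\ud v+\frac{K\delta^2}{R(\delta)}\leq Cj^{-2\gamma}.
\end{equation*}
So this part of $x_j$ has $L^q$ norm at most $Cj^{-\gamma}$. The same holds for the corresponding part of $\sigma_{(j-1)\delta}\,\xi_j(k_\delta)$, by \eqref{eq:tail} and H\"older's inequality.

Divide $(0,j]$ into the intervals $I_r=(u_{r+1},u_r]$, $r\geq0$, where $u_0=j$ and $u_r=(j-2^{r-1})_+$ for $r\geq1$. At most $C\log(1/\delta)$ of them are non-empty. The contribution of $I_r$ to $x_j-\sigma_{(j-1)\delta}\,\xi_j(k_\delta)$ is
\begin{equation*}
\int_{I_r}k_\delta(j-u)(\sigma_{\delta u}-\sigma_{\delta u_{r+1}})\,\ud\beta_u
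+(\sigma_{\delta u_{r+1}}-\sigma_{(j-1)\delta})\int_{I_r}k_\delta(j-u)\,\ud\beta_u ,
\end{equation*}
where both integrands are predictable. The two increments of $\sigma$ have $L^{2q}$ norm at most $C(2^r\delta)^\gamma$, while $\int_{I_r}k_\delta(j-u)^2\,\ud u\leq C2^{-2r\gamma}$ by \eqref{eq:tail}. We apply \eqref{eq:bdg} to the first term and H\"older's inequality to the second. Each has $L^q$ norm at most $C\delta^\gamma\leq Cj^{-\gamma}$, and it remains to sum over $r$.
\end{proof}

\subsection{The approximating martingale}

The next lemma is the central step. It is here that the evenness of $f$ is used.

\begin{lemma}\label{lem:gordin}
For $\kappa\in\mathcal{K}$ there are $\mathcal{G}_j$-measurable variables $D_j(\kappa)$ and $U_j(\kappa)$, bounded in $L^4$ uniformly in $j$ and $\kappa$, such that
\begin{equation}\label{eq:gordin}
f(\xi_j(\kappa))=D_j(\kappa)+U_{j-1}(\kappa)-U_j(\kappa),\qquad\E\{D_j(\kappa)\,|\,\mathcal{G}_{j-1}\}=0 .
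\end{equation}
They have the following properties.
\begin{enumerate}[label=(\alph*),ref=\alph*,leftmargin=*]
\item\label{g:cont} $\sup_j\|D_j(\kappa_\delta)-D_j(k)\|_4\to0$ as $\delta\to0$.
\item\label{g:erg} The sequence $(D_j(k),\beta_j-\beta_{j-1})$, $j\in\Z$, is stationary and ergodic, and its law does not depend on $\delta$. Each term has covariance matrix $\mathrm{diag}(\lambda_p(\nu),1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi_j=\xi_j(\kappa)$. We claim that
\begin{equation}\label{eq:predict}
\|\E\{f(\xi_{j+i})\,|\,\mathcal{G}_j\}\|_4\leq C\int_i^\infty\kappa(u)^2\,\ud u\leq Ci^{-2\gamma},\qquad i\geq1 .
\end{equation}
Let $v$ denote the integral. If $v>\frac12$, the claim holds because the left-hand side is at most $\|f(Z)\|_4$. Suppose that $v\leq\frac12$. The variable $\xi_{j+i}$ is the sum of $\zeta=\int_{-\infty}^j\kappa(j+i-u)\,\ud\beta_u\sim N(0,v)$ and an $N(0,1-v)$ variable independent of $\mathcal{G}_j$. With $\varphi(x)=\E\{|x+Z|^p\}$, it follows that
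\begin{equation*}
\E\{f(\xi_{j+i})\,|\,\mathcal{G}_j\}=(1-v)^{p/2}\varphi\big(\zeta/\sqrt{1-v}\big)-\varphi(0).
\end{equation*}
The function $\varphi$ is smooth and even, and $\varphi''(x)=\E\{|x+Z|^p(Z^2-1)\}$. Hence $|\varphi(x)-\varphi(0)|\leq Cx^2(1+|x|^p)$. Together with $1-(1-v)^{p/2}\leq Cv$, this proves \eqref{eq:predict}.

As $2\gamma>1$, we can define in $L^4$
\begin{equation*}
U_j=\sum_{i=1}^\infty\E\{f(\xi_{j+i})\,|\,\mathcal{G}_j\},\qquad D_j=f(\xi_j)+U_j-U_{j-1}.
\end{equation*}
Then $U_{j-1}=\E\{f(\xi_j)+U_j\,|\,\mathcal{G}_{j-1}\}$, which gives \eqref{eq:gordin}.

\eqref{g:cont} By \eqref{eq:power}, $\|f(\xi_j(\kappa_\delta))-f(\xi_j(k))\|_4\leq C\|\kappa_\delta-k\|$. Combining this with \eqref{eq:predict}, we get
\begin{equation*}
\|D_j(\kappa_\delta)-D_j(k)\|_4\leq C\sum_{i=1}^\infty\min\{\|\kappa_\delta-k\|,\,i^{-2\gamma}\}\rightarrow0 .
\end{equation*}

\eqref{g:erg} Take $\kappa=k$. Each conditional expectation in $U_j$ is a deterministic even function of the corresponding Wiener integral $\zeta$. Thus $(D_j,\beta_j-\beta_{j-1})$ is a measurable function, not depending on $j$ or $\delta$, of the i.i.d.\ paths $e_j,e_{j-1},\ldots$, where $e_l=\{\beta_{l-1+u}-\beta_{l-1}\}_{0\leq u\leq1}$. This proves the first assertion. Replacing $\beta$ with $-\beta$ leaves $D_j$ unchanged, so $\E\{D_j(\beta_j-\beta_{j-1})\}=0$. Finally, by orthogonality and stationarity,
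\begin{equation*}
\E\{D_0^2\}=\E\{(f(\xi_0)+U_0)^2\}-\E\{U_{-1}^2\}=\E\{f(\xi_0)^2\}+2\sum_{i=1}^\infty\E\{f(\xi_0)f(\xi_i)\}.
\end{equation*}
The standard Gaussian variables $\xi_0$ and $\xi_i$ have correlation $\rho_\nu(i)$, so the orthogonality relations for Hermite polynomials give $\E\{f(\xi_0)f(\xi_i)\}=\sum_{l\geq2}l!\,a_l^2\rho_\nu(i)^l$. The double series converges absolutely, since $\rho_\nu(i)^2\leq\int_i^\infty k(u)^2\,\ud u\leq C_0i^{-2\gamma}$. Hence $\E\{D_0^2\}=\lambda_p(\nu)$.
\end{proof}

\begin{lemma}\label{lem:mart}
In $D([0,T])$,
\begin{equation*}
N^\delta_t:=\sqrt\delta\sum_{j=1}^{\lfloor t/\delta\rfloor}w_{(j-1)\delta}D_j(k)\stto N_t:=\sqrt{\lambda_p(\nu)}\int_0^tw_s\,\ud W_s .
\end{equation*}
\end{lemma}

\begin{proof}
Let $M^\delta_t=\sqrt\delta\sum_{j=1}^{\lfloor t/\delta\rfloor}D_j(k)$ and $M=\sqrt{\lambda_p(\nu)}\,W$. For $L>0$, apply Theorem \ref{thm:donsker} to the sequence in Lemma \ref{lem:gordin}\,\eqref{g:erg}, started at the index $-\lceil L/\delta\rceil$. The rescaled partial sums of its second coordinate are increments of $B$ itself between grid points. As $L$ is arbitrary and $B$ is continuous, $M^\delta$ converges in law to $M$ jointly with any finite family of increments of $B$, and $M$ is independent of that family. Therefore
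\begin{equation*}
\E\{F(M^\delta)V\}\rightarrow\E\{F(M)\}\,\E\{V\}
\end{equation*}
whenever $F$ is bounded and continuous and $V$ is a bounded continuous function of finitely many increments of $B$. Such $V$ are dense in $L^1(\mathcal{B})$, where $\mathcal{B}$ is the $\sigma$-algebra generated by all the increments. Since $M^\delta$ is $\mathcal{B}$-measurable, a general $V$ can be replaced with $\E\{V\,|\,\mathcal{B}\}$. Hence $M^\delta\xrightarrow{\mathrm{st}}M$.

Now put $t_i=iT/m$ and $w^m_s=w_{t_i}$ for $t_i\leq s<t_{i+1}$. Define $N^{\delta,m}$ and $N^m$ like $N^\delta$ and $N$, with $w^m$ in place of $w$. Apart from at most $m$ summands, each $O_\prob(\sqrt\delta)$, the process $N^{\delta,m}$ equals
\begin{equation*}
\sum_{i=0}^{m-1}w_{t_i}\big(M^\delta_{t\wedge t_{i+1}}-M^\delta_{t\wedge t_i}\big).
\end{equation*}
So $N^{\delta,m}\xrightarrow{\mathrm{st}}N^m$ for each $m$. Both $N^\delta-N^{\delta,m}$ and $N-N^m$ are martingales, and Doob's inequality and \eqref{eq:w} give
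\begin{equation*}
\Big\|\sup_{t\leq T}|N^\delta_t-N^{\delta,m}_t|\Big\|_2+\Big\|\sup_{t\leq T}|N_t-N^m_t|\Big\|_2\leq C\sup_{s<T}\|w_s-w^m_s\|_4\leq Cm^{-\gamma},
\end{equation*}
uniformly in $\delta$. Letting $m\to\infty$ proves \eqref{eq:stable} for bounded Lipschitz $F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\Pi^\delta_t=\delta R(\delta)^{-p/2}[Y_\delta]^{(p)}_t$, so that the left-hand side of \eqref{eq:abs} is $S^\delta_t=\delta^{-1/2}(\Pi^\delta_t-m_p\sigma^{p+}_t)$. By \eqref{eq:power} and Assumption \ref{ass:A}, replacing $Y$ with $X$ changes $S^\delta$ by $o_\prob(1)$, uniformly on $[0,T]$. To prove \eqref{eq:abs} we may thus assume $A=0$ and \eqref{eq:local}.

Write $J=\lfloor t/\delta\rfloor$, and let $\xi_j$, $D_j$ and $U_j$ refer to the kernel $\kappa_\delta$. By \eqref{eq:gordin} and summation by parts, $S^\delta=N^\delta+E^1+E^2+E^3+E^4$, where
\begin{align*}
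E^1_t&=\sqrt\delta\sum_{j=1}^J\big(|x_j|^p-|\sigma_{(j-1)\delta}\,\xi_j|^p\big),\\
E^2_t&=\frac{m_p}{\sqrt\delta}\bigg(\delta\sum_{j=1}^Jw_{(j-1)\delta}-\int_0^tw_s\,\ud s\bigg),\\
E^3_t&=\sqrt\delta\sum_{j=1}^J(w_{j\delta}-w_{(j-1)\delta})U_j+\sqrt\delta\,(w_0U_0-w_{J\delta}U_J),\\
E^4_t&=\sqrt\delta\sum_{j=1}^Jw_{(j-1)\delta}\big(D_j-D_j(k)\big).
\end{align*}
We check that each remainder tends to zero in probability, uniformly on $[0,T]$.

By \eqref{eq:power}, H\"older's inequality and Lemma \ref{lem:freeze},
\begin{equation*}
\E\Big\{\sup_{t\leq T}|E^1_t|\Big\}\leq C\sqrt\delta\,\log^p(1/\delta)\sum_{j=1}^nj^{-\gamma}\leq C\delta^{\gamma-1/2}\log^p(1/\delta)\rightarrow0 .
\end{equation*}
In $E^2$, the complete grid intervals contribute at most $m_p\delta^{-1/2}\sum_{j\leq n}\int_{(j-1)\delta}^{j\delta}|w_s-w_{(j-1)\delta}|\,\ud s$, which has mean $O(\delta^{\gamma-1/2})$ by \eqref{eq:w}. The last, incomplete interval contributes at most $m_p\sqrt\delta\sup_{0\leq s\leq T}w_s$.

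In $E^3$, the sum is bounded by $\sqrt\delta\sum_{j\leq n}|w_{j\delta}-w_{(j-1)\delta}||U_j|$, which also has mean $O(\delta^{\gamma-1/2})$. The boundary terms are negligible because
\begin{equation*}
\E\Big\{\max_{0\leq j\leq n}\big|\sqrt\delta\,w_{j\delta}U_j\big|^3\Big\}\leq C(n+1)\delta^{3/2}\rightarrow0 .
\end{equation*}
Finally, $E^4$ is a martingale, so Doob's inequality and Lemma \ref{lem:gordin}\,\eqref{g:cont} give
\begin{equation*}
\Big\|\sup_{t\leq T}|E^4_t|\Big\|_2\leq C\sup_j\|D_j-D_j(k)\|_4\rightarrow0 .
\end{equation*}
Lemma \ref{lem:mart} now yields \eqref{eq:abs}.

We return to the original $Y$ and $\sigma$ and suppose that $\sigma^{p+}_T>0$ a.s. By \eqref{eq:abs}, $\Pi^\delta_T\to m_p\sigma^{p+}_T$ in probability. On the event $\{\Pi^\delta_T>0\}$, whose probability therefore tends to one,
\begin{equation*}
\delta^{-1/2}\Big(\widetilde{[Y_\delta]}^{(p)}_{t,T}-\widetilde\sigma^{p+}_{t,T}\Big)=\frac{S^\delta_t-\widetilde\sigma^{p+}_{t,T}\,S^\delta_T}{\Pi^\delta_T},\qquad0\leq t\leq T .
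\end{equation*}
The limit in \eqref{eq:abs} and the process $\widetilde\sigma^{p+}_{\cdot,T}$ are continuous, so \eqref{eq:rel} follows by continuous mapping. \qed

\section{Conclusion}\label{sec:conclusion}

We have derived the stable central limit theorem for realised power variations of $\mathcal{BSS}$ processes, ordinary and relative, from the martingale invariance principle. The restriction $\nu<1$ serves only to make room for an exponent $\gamma>\frac12$ in \eqref{eq:gamma}. That one inequality makes the freezing error negligible, makes Gordin's series converge, and removes the remainder in the summation by parts.

The argument works with the kernel of the increments, and never with their correlations at a positive lag $\delta$. This is why no condition on $R''$ is required. It does rely on the moving average being causal and the volatility being adapted, as they are in every $\mathcal{BSS}$ model. For weights that are not adapted, the method of \citet{CNP14} remains more general.

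\appendix

\section{A sufficient condition for the negligibility of the cross term}\label{app:drift}

Condition \eqref{eq:A2} can be checked from $A$ alone. The threshold below agrees with the one that \citet{CHPP13} obtain for smooth drifts.

\begin{lemma}\label{lem:cross}
Let Assumption \ref{ass:X} hold. If $[A_\delta]^{(1)}_T=O_\prob(\delta^{\theta-1})$ for some $\theta>\nu$, then \eqref{eq:A2} holds.
\end{lemma}

\begin{proof}
Under \eqref{eq:local}, Lemma \ref{lem:freeze} gives $\|x_j\|_q\leq C_q\log(1/\delta)$ for every $q$. Hence $\max_{j\leq n}|x_j|=O_\prob(\delta^{-\varepsilon})$ for every $\varepsilon>0$, and by localisation this remains true without \eqref{eq:local}. The expression in \eqref{eq:A2} is at most
\begin{equation*}
\sqrt{\delta/R(\delta)}\,\max_{j\leq n}|x_j|^{p-1}\,[A_\delta]^{(1)}_T ,
\end{equation*}
which, by Lemma \ref{lem:kernel}, is $O_\prob(\delta^{\theta-\nu-\varepsilon})$ for every $\varepsilon>0$.
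\end{proof}

The lemma applies when $A$ has finite variation, or is H\"older continuous of an order greater than $\nu$. It also covers the standard skewness term.

\begin{example}
Let Assumption \ref{ass:X} and \eqref{eq:gamma} hold, suppose that $\sup_{t\in\R}\E\{\sigma_t^2\}<\infty$, and let
\begin{equation*}
A_t=\mu+\int_{-\infty}^t\psi(t-s)\sigma_s^2\,\ud s,\qquad\psi(u)=cu^{\eta-1}e^{-\lambda u}\mathbf{1}_{\{u>0\}},
\end{equation*}
with $\eta,\lambda>0$. Since $\psi(u)-\psi(u-\delta)$ integrates to zero,
\begin{equation*}
\Delta_jA=\int_0^\infty\big(\psi(u)-\psi(u-\delta)\big)\big(\sigma^2_{j\delta-u}-\sigma^2_{j\delta}\big)\,\ud u .
\end{equation*}
The last factor has $L^1$ norm at most $Cu^\gamma$ if $u\leq j\delta$, and at most $C$ otherwise. The second case occurs for at most $(u\wedge T)/\delta$ indices $j\leq n$. Summing over $j$ and splitting the integral at $2\delta$, we obtain
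\begin{equation*}
\delta\,\E\big\{[A_\delta]^{(1)}_T\big\}\leq C\int_0^\infty|\psi(u)-\psi(u-\delta)|\,u^\gamma\,\ud u\leq C\delta^{\eta+\gamma}+C\delta\int_\delta^\infty|\psi'(u)|\,u^\gamma\,\ud u .
\end{equation*}
This is $O(\delta^\theta)$ for every $\theta<\min\{\eta+\gamma,1\}$. So \eqref{eq:A2} holds whenever $\eta>\nu-\frac12$. That includes the whole range $\min\{\eta,1\}>\nu-\frac{p-1}{2p}$ in which \citet[Lemma C.1]{BPS14} verify \eqref{eq:A1}.
\end{example}

\section{Two counterexamples}\label{app:counter}

In both examples $T=2$ and $\sigma=1$ on $[0,2]$, so that $\widetilde\sigma^{p+}_{1,2}=\frac12$. We let $\delta\to0$ through reciprocals of integers.

\begin{example}[Condition \eqref{eq:A1} alone is insufficient]\label{ex:cross}
Let $p>1$ and $\frac12<\nu<1-\frac1{2p}$. Take $\sigma\equiv1$, the gamma kernel $g(t)=t^{\nu-1}e^{-t}$, and the stopped Ornstein--Uhlenbeck process
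\begin{equation*}
A_t=\int_{-\infty}^{t\wedge1}e^{-((t\wedge1)-s)}\,\ud B_s .
\end{equation*}
We have $R(\delta)\sim c\delta^{2\nu-1}$, and $\E\{[A_\delta]^{(p)}_t\}=O(\delta^{p/2-1})$ for every $t$. The expression in \eqref{eq:A1} is therefore $O_\prob(\delta^{p(1-\nu)-1/2})$, and it tends to zero for every time horizon.

On $[0,1]$, $Y$ is a $\mathcal{BSS}$ process without skewness term. Its kernel $\bar g(t)=g(t)+e^{-t}$ satisfies Assumption \ref{ass:X}; let $\bar R$ be the corresponding structure function. Both $g$ and $e^{-t}\mathbf{1}_{\{t>0\}}$ are positive and decreasing on $(0,\infty)$, so their increments over $[s-\delta,s]$ have the same sign for every $s>0$. Consequently
\begin{equation*}
\bar R(\delta)-R(\delta)\geq2\int_0^\delta g(s)e^{-s}\,\ud s\geq c\delta^\nu,\qquad\frac{\bar R(\delta)}{R(\delta)}\geq1+c\delta^{1-\nu}.
\end{equation*}
On $[1,2]$, the increments of $Y$ are those of $X$. Applying \eqref{eq:abs} to each of the two kernels gives
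\begin{equation*}
\frac{[Y_\delta]^{(p)}_1}{[Y_\delta]^{(p)}_2-[Y_\delta]^{(p)}_1}=\bigg(\frac{\bar R(\delta)}{R(\delta)}\bigg)^{p/2}\big(1+O_\prob(\sqrt\delta)\big).
\end{equation*}
Since $1-\nu<\frac12$, it follows that $\delta^{-1/2}\big(\widetilde{[Y_\delta]}^{(p)}_{1,2}-\frac12\big)\to\infty$ in probability. Thus \eqref{eq:rel} fails.
\end{example}

\begin{example}[Integrability for $t>0$ alone is insufficient]\label{ex:past}
Let $A=0$ and $p(\nu-\frac12)>1$. Let $g$ be smooth on $(0,\infty)$, equal to $t^{\nu-1}e^{-t}$ on $(0,1]$ and to $e^{-t^2}$ on $[2,\infty)$. It differs from the gamma kernel by a smooth function on $\R$ whose derivatives are all square integrable. Near zero this changes $R$ by $O(t^2)$ and $R''$ by $O(1)$, so the conditions of \citet{BPS14} on $R$ continue to hold. Let $\sigma$ be deterministic, positive and continuous, with $\sigma=1$ on $[-1,\infty)$ and
\begin{equation*}
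\sigma_{-s}^2=\frac{e^{2s^2}}{s\log^2s},\qquad s\geq2 .
\end{equation*}
Then $X_t$ is well defined for $t\geq0$, and $\int_1^\infty g'(s)^2\sigma_{t-s}^2\,\ud s$ is finite for $t>0$ but not for $t=0$.

The shifted process $X_{1+\cdot}$ satisfies Assumption \ref{ass:X}, so \eqref{eq:abs} gives
\begin{equation*}
[X_\delta]^{(p)}_2-[X_\delta]^{(p)}_1=O_\prob\big(\delta^{p(\nu-1/2)-1}\big),
\end{equation*}
where the exponent is positive. On the other hand, $[X_\delta]^{(p)}_1\geq|\Delta_1X|^p$, and $\Delta_1X$ is centred Gaussian with variance at least
\begin{equation*}
\int_{1/\delta}^\infty\frac{(1-e^{-2s\delta})^2}{s\log^2s}\,\ud s\geq\frac{c}{\log(1/\delta)} .
\end{equation*}
Hence $\widetilde{[X_\delta]}^{(p)}_{1,2}$ tends in probability to $1$ instead of $\frac12$, and \eqref{eq:rel} fails.
\end{example}

\end{document}
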